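# Convergence Rate of Expectation-Maximization for Strongly-Convex Models with Finitely Many Latent States

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar and Schmidt showed that, with strongly-convex surrogates, the smallest squared step among the first $t$ iterations of expectation-maximization (EM) is $O(1/t)$. We determine how far this can be improved for unconstrained models with $d$ parameters and $K$ latent states. We assume that the regularized complete-data negative log-likelihoods are strongly-convex, have bounded gradients at the initial point, and have Lipschitz derivatives of orders $1,\dots,r-1$, with a fixed and sufficiently large bound. With $m=\min\{d,K-1\}$, the worst-case rate is $\Theta(t^{-2(r-1)/(r+m-2)})$ if $m<r$, $\Theta(1/(t\log^m t))$ if $m=r$, and $\Theta(1/t)$ if $m>r$. For Lipschitz gradients and $d\ge3$, this means $1/t^2$ with two latent states, $1/(t\log^2t)$ with three, and $1/t$ with four or more. The hard instances are Gaussian location mixtures with a specially designed strongly-convex regularizer. When $m>r$, the steps of a single model can eventually dominate any given non-increasing square-summable sequence.

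## 1 Introduction

Expectation-maximization (EM) [2] fits a latent-variable model by repeatedly minimizing an upper bound on its negative log-likelihood (NLL). Wu [3] gave conditions under which its limit points are stationary. Kumar and Schmidt [1], building on Mairal [4], proved that strong convexity of the upper bounds makes the smallest squared step $O(1/t)$. Their leading example is a convex complete-data NLL with a strongly-convex regularizer, and they ask whether well-behaved models, such as mixtures, admit stronger results.

Kunstner et al. [5] later obtained a $1/t$ rate in Kullback–Leibler divergence for exponential families. Faster rates are known near a well-behaved optimum [6]. For gradient descent, they are also known for functions definable in an o-minimal structure, with constants that depend on the function [7]. On the negative side, the exponent in $1/t$ is optimal for steepest descent [8] and for the difference-of-convex algorithm [9]. There is also work on the query complexity of finding stationary points in fixed dimension [10, 11]. These results do not determine the rate of EM in the leading example of [1], where finitely many convex functions generate every surrogate and confine the iterates to a bounded set.

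Our main contribution is to find this rate, up to constant factors, for the class of smooth models defined in Section 2. Let $r\ge2$ be the order of smoothness and let $m=\min\{d,K-1\}$. The worst case of the smallest squared step has order

$$
\varphi(t)=\begin{cases}t^{-2(r-1)/(r+m-2)}, & m<r,\\ 1/(t\log^m t), & m=r,\\ 1/t, & m>r.\end{cases}
$$

Thus, on this class, the order of the bound in [1] can be improved exactly when $m\le r$.

The upper bounds count near-critical values of a function of $m$ variables. For $m<r$ we use Yomdin's quantitative Morse–Sard theorem [12]. The case $m=r$ is the borderline at which Bates [13] showed that the critical values have measure zero. Yomdin's bound gives no decay there, so we prove a sharp logarithmic estimate, which we have not found in the literature. The lower bounds adapt Whitney's function that is non-constant on an arc of critical points [14], and its versions on fractal arcs [15]. We make exact EM iterations follow finite-resolution arcs of this kind.

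Section 2 states the assumptions and reduces EM to a descent method in $m$ dimensions. Section 3 proves the upper bounds, the matching lower bounds, and two results about a single fixed model. Section 4 discusses gradient norms and limitations.

## 2 Surrogate optimization with finitely many latent states

For $z\in\{1,\dots,K\}$ and $\lambda\in\mathbb R^d$, let $c_z(\lambda)$ be $-\log P(X,z|\lambda)$ plus the regularizer, if there is one. The objective is

$$f(\lambda)=-\log\sum_z e^{-c_z(\lambda)}.$$

Iteration $k$ of EM computes the posterior $q_z\propto e^{-c_z(\lambda^{k-1})}$ and takes $\lambda^k$ to be the minimizer over $\mathbb R^d$ of

$$g_k(\lambda)=\sum_z q_z\,\big(c_z(\lambda)+\log q_z\big).$$

We have $g_k\ge f$, with equality at $\lambda^{k-1}$. We write $s_k=\|\lambda^k-\lambda^{k-1}\|$ for the step length. Norms are Euclidean or operator norms unless marked otherwise.

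**Definition (Model class).** Let $K\ge2$ and $r\ge2$ be integers. A model, together with its initial point $\lambda^0$, belongs to $\mathcal M(d,K,r,L)$ if every $c_z$ satisfies:

- **Convexity**: $c_z$ is $1$-strongly-convex;
- **Smoothness**: $\nabla^jc_z$ is $L$-Lipschitz for $j=1,\dots,r-1$;
- **Initialization**: $\|\nabla c_z(\lambda^0)\|\le L$.

Other strong-convexity constants reduce to $1$ by rescaling $\lambda$. The case $r=2$ is the usual Lipschitz-gradient assumption. Throughout, $m=\min\{d,K-1\}$. Unless stated otherwise, $C$ and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $m,r,L$.

Each $g_k$ is $1$-strongly-convex, has an $L$-Lipschitz gradient, and touches $f$ at $\lambda^{k-1}$. Hence

$$f(\lambda^k)\le g_k(\lambda^k)\le f(\lambda^{k-1})-\tfrac12s_k^2,\qquad s_k\le\|\nabla f(\lambda^{k-1})\|\le Ls_k. \tag{1}$$

Since $c_z\ge c_z(\lambda^0)-L^2/2$, we have $f\ge f(\lambda^0)-L^2/2$. Telescoping (1), as in [1], gives

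$$\sum_{k\ge1}s_k^2\le L^2. \tag{2}$$

The minimizer of any convex combination of the $c_z$ lies within distance $L$ of $\lambda^0$, so the iterates do too.

### 2.1 EM as a descent method in $m$ dimensions

When there are few latent states, we can minimize $\lambda$ out of the free energy of Neal and Hinton [16] without losing smoothness.

**Lemma 1 (Reduction).** *For a model in $\mathcal M(d,K,r,L)$ with infinitely differentiable $c_z$, there are a smooth $F:[0,1]^m\to\mathbb R$ with $\|\nabla^rF\|\le1$ and points $x_1,x_2,\ldots\in[0,1]^m$ such that*

$$\|\nabla F(x_k)\|\le s_k/L,\qquad F(x_j)-F(x_k)\gtrsim\min\{s_j,s_k\}^2\quad\text{for }j<k.$$

*Proof.* It suffices to obtain these bounds up to constants on a cube of side $\lesssim1$. We can then rescale the cube and multiply $F$ by a small constant.

If $m=d$, take $F=f$ and $x_k=\lambda^{k-1}$, and use (1). The derivatives of $f$ are polynomials in posterior expectations of products of derivatives of the $c_z$. They are therefore bounded up to order $r$ on the cube.

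Otherwise $m=K-1$. Add a common constant to the $c_z$ so that the numbers $\pi_z=e^{-c_z(\lambda^0)}$ sum to one, and put $\tilde c_z=c_z-c_z(\lambda^0)$. For $\eta\in\mathbb R^{K-1}$, set $\eta_K=0$ and $q_z(\eta)\propto\pi_ze^{\eta_z}$. The derivatives of $q$ are bounded independently of $\pi$. Define

$$F(\eta)=\min_\lambda\sum_zq_z(\eta)\big(c_z(\lambda)+\log q_z(\eta)\big),$$

and let $\lambda(\eta)$ be the minimizer. Differentiate the equation $\sum_zq_z(\eta)\nabla c_z(\lambda(\eta))=0$. The matrix $\sum_zq_z\nabla^2c_z$ has an inverse of norm at most one, so the derivatives of $\lambda(\eta)$ of orders $1,\dots,r-1$ are bounded independently of $d$. The envelope theorem and $\sum_z\nabla q_z=0$ give

$$\nabla F(\eta)=\sum_z\big(\tilde c_z(\lambda(\eta))+\eta_z\big)\nabla q_z(\eta).$$

Hence $\|\nabla^rF\|\lesssim1$ for $\|\eta\|\lesssim1$.

Let $x_k$ have coordinates $\tilde c_K(\lambda^{k-1})-\tilde c_z(\lambda^{k-1})$, so that $\|x_k\|\lesssim1$. Then $q(x_k)$ is the posterior at $\lambda^{k-1}$, which gives $\lambda(x_k)=\lambda^k$ and $F(x_k)=g_k(\lambda^k)$. Therefore

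$$\|\nabla F(x_k)\|=\Big\|\sum_z\big(c_z(\lambda^k)-c_z(\lambda^{k-1})\big)\nabla q_z(x_k)\Big\|\lesssim s_k.$$

Finally, (1) gives $F(x_{k-1})\ge f(\lambda^{k-1})\ge F(x_k)+s_k^2/2$. □

## 3 Results

Informally, a step of length about $\varepsilon$ occurs where $\|\nabla F\|\lesssim\varepsilon$, and different such steps occur at values of $F$ that are $\gtrsim\varepsilon^2$ apart. So EM can be slow only if $F$ has many near-critical values. We first bound the number of these values, and then build models that attain the bound.

We use three published results.

**(Y)** (Yomdin [12].) If $p$ is a polynomial of degree at most $r$ and $\gamma>0$, then the values of $p$ on $\{x\in[0,1]^m:\|\nabla p(x)\|\le\gamma\}$ can be covered by $C(m,r)$ intervals of length $\gamma$.

**(R)** (Remez inequality [17].) If $p\neq0$ is a polynomial of degree at most $r$ and $P\subset\mathbb R^m$ is a cube, then $\{x\in P:|p(x)|\le\gamma\max_P|p|\}$ has volume at most $4m\gamma^{1/r}\operatorname{vol}(P)$.

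**(W)** (Whitney extension [18, Chapter VI, Theorem 4].) Let polynomials $P_x$ of degree at most $r-1$ be indexed by a subset of $\mathbb R^m$. Suppose that, for all indices $x,x'$ and $0\le j\le r-1$,

$$\|\nabla^jP_x(x)\|\le\kappa,\qquad\|\nabla^j(P_x-P_{x'})(x')\|\le\kappa\|x-x'\|^{r-j}.$$

Then some $u\in C^{r-1}(\mathbb R^m)$ has Taylor polynomial $P_x$ at each index $x$. Its derivatives of orders $0,\dots,r-1$ are bounded by $C(m,r)\kappa$ and are $C(m,r)\kappa$-Lipschitz. The index set need not be closed, because the hypotheses extend to its closure by continuity.

### 3.1 Upper bounds

Let $M(N)$ be the least number with the following property. For every smooth $F$ on $[0,1]^m$ with $\|\nabla^rF\|\le1$, the values of $F$ on

$$Z=\{x:\|\nabla F(x)\|\le2^{-N(r-1)}\}$$

can be covered by $M(N)$ intervals of length $2^{-Nr}$.

**Lemma 2 (Near-critical values).** *For integers $N\ge0$, we have $M(N)\lesssim2^{Nm}$. If $m=r$, then $M(N)\lesssim2^{Nm}/(N+1)^m$.*

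*Proof.* The function $F$ and its gradient are within $C$ of a Taylor polynomial of degree $r-1$ and its gradient. So (Y) gives $M(0)\lesssim1$. For $n\le N$, the rescaling $x\mapsto2^{nr}F(x_0+2^{-n}x)$ shows that

$$\text{the part of $Z$ in a subcube of side $2^{-n}$ needs at most $M(N-n)$ intervals.} \tag{3}$$

Taking $n=N$ proves the first claim.

Now let $m=r$. Let $J$ be a large power of two, to be fixed at the end, and let $N$ be large in terms of $J$. The constants below do not depend on $J$.

*Step 1: choose a scale that is rarely used.* Define

$$\sigma(x)=\max_{1\le j\le r-1}\|\nabla^jF(x)\|^{1/(r-j)}.$$

Taylor's theorem gives $\|\nabla^jF(y)\|\le(\sigma(x)+\|y-x\|)^{r-j}$, so $\sigma$ is $1$-Lipschitz. For $\alpha>0$, put $w_\alpha=\min\{\sigma/\alpha,\alpha/\sigma\}$, with value zero where $\sigma=0$. At every point, $\sum_iw_{2^{-i}}\le4$. Hence there is an integer $i\in[N/4,N/3]$ such that $\alpha=2^{-i}$ and $w=w_\alpha$ satisfy $\int w\lesssim1/N$.

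Let $I(x,y)$ be the integral of $w$ along the segment $[x,y]$, with respect to length. We claim that

$$\sigma(x)\le\alpha\ \text{ and }\ I(x,y)<\alpha/2\quad\Longrightarrow\quad|F(x)-F(y)|\lesssim\alpha^r. \tag{4}$$

If $\sigma$ reached $2\alpha$ on the segment, it would stay in $[\alpha,2\alpha]$ over a length of at least $\alpha$. There $w\ge1/2$, contradicting $I(x,y)<\alpha/2$. So $\sigma<2\alpha$ on the segment, and $\|\nabla F\|\le\sigma^{r-1}\lesssim\alpha^{r-1}w$ there. Integrating proves (4).

*Step 2: define a small exceptional set.* Let $\ell$ be the power of two in $(\alpha N/(2J),\alpha N/J]$. For large $N$ we have $\alpha\le\ell\le1$. Partition the unit cube into cubes $Q$ of side $\ell$. For each $\tau\in[0,1]$, the map $(x,y)\mapsto(1-\tau)x+\tau y$ has Jacobian at least $2^{-m}$ in one of its two arguments. Consequently,

$$\int_Q\int_QI(x,y)\,dx\,dy\lesssim\ell\operatorname{vol}(Q)\int_Qw.$$

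Choose $y_Q\in Q$ with $\int_QI(x,y_Q)\,dx\lesssim\ell\int_Qw$. Call $x\in Q$ *exceptional* if $I(x,y_Q)\ge\alpha/2$. By Markov's inequality, the exceptional points have total volume $\lesssim\ell/(\alpha N)\le1/J$.

*Step 3: classify small cells.* Partition the unit cube into cells of side $2^{-n}=\alpha/J^2$. For large $N$ we have $1\le n\le N/2$. Every cell that meets $Z$ has at least one of the following types.

(i) *It contains a non-exceptional point with $\sigma\le\alpha$.* Then $\sigma\le2\alpha$ on the cell. By (4), all values of $F$ on the cell are within $C\alpha^r$ of $F(y_Q)$, where $Q$ contains the cell. All cells of this type together therefore need

$$\lesssim\ell^{-m}\alpha^r2^{Nr}\lesssim(J/N)^m2^{Nm}$$

intervals. Here we used $m=r$.

(ii) *All its points are exceptional.* These cells have total volume $\lesssim1/J$.

(iii) *It contains a point with $\sigma>\alpha$.* Consider a dyadic cube $P$ of side $\alpha/J$ that contains such a point $x_P$. Let $p$ be the vector-valued Taylor polynomial of $\nabla F$ at $x_P$ of degree $r-2$, and let $H=\max_P\|p\|$. For some $1\le j\le r-1$ we have $\|\nabla^jF(x_P)\|>\alpha^{r-j}$. Equivalence of norms on polynomials gives

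$$H\gtrsim\alpha^{r-j}(\alpha/J)^{j-1}\ge J(\alpha/J)^{r-1}.$$

On $P$ we have $\|\nabla F-p\|\lesssim(\alpha/J)^{r-1}$, and on $Z$ we have $\|\nabla F\|\le(\alpha/J)^{r-1}$. Thus $\|p\|\lesssim H/J$ on $Z\cap P$. By equivalence of norms again, $p$ varies by $\lesssim H/J$ on each cell of $P$. So $\|p\|\lesssim H/J$ throughout every cell of $P$ that meets $Z$. Apply (R) to the largest component of $p$ and sum over $P$. This shows that the cells of type (iii) have total volume $\lesssim J^{-1/r}$.

*Step 4: recurse.* Applying (3) to the cells of types (ii) and (iii) gives

$$M(N)\le C(J/N)^m2^{Nm}+CJ^{-1/r}2^{nm}M(N-n).$$

Put $\Psi(N)=(N+1)^m2^{-Nm}M(N)$. Since $n\le N/2$,

$$\Psi(N)\le C2^mJ^m+C2^mJ^{-1/r}\Psi(N-n).$$

Fix $J$ so that the last coefficient is at most $1/2$. The finitely many small $N$ are covered by the first claim, so $\Psi$ is bounded by induction. □

**Theorem 1 (Convergence rate).** *For every model in $\mathcal M(d,K,r,L)$ and every $0<\varepsilon<1/2$,*

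$$
\#\{k\ge1:s_k>\varepsilon\}\lesssim\begin{cases}\varepsilon^{-(r+m-2)/(r-1)}, & m<r,\\ \varepsilon^{-2}\log^{-m}(1/\varepsilon), & m=r,\\ \varepsilon^{-2}, & m>r.\end{cases}
$$

*Consequently, $\min_{k\le t}s_k^2\lesssim\varphi(t)$ for all $t\ge2$.*

*Proof.* The case $m>r$ follows from (2). In the other cases we may assume that the $c_z$ are infinitely differentiable. Indeed, convolution with a narrow mollifier gives a model in $\mathcal M(d,K,r,L+1)$. By strong convexity, any fixed number of its iterates converge to the original ones as the mollifier shrinks.

By (2), $s_k/L\le1$. For $N\ge0$, consider the iterations with

$$2^{-(N+1)(r-1)}<s_k/L\le2^{-N(r-1)}.$$

By Lemma 1, their values $F(x_k)$ are $\gtrsim2^{-2N(r-1)}$ apart and lie in $M(N)$ intervals of length $2^{-Nr}$. Since $r\ge2$, there are $\lesssim M(N)2^{N(r-2)}$ such iterations.

Insert Lemma 2 and sum over those $N$ with $2^{N(r-1)}\le L/\varepsilon$. The sum is at most a constant times its last term, which gives the stated counts. For large $t$, choosing $\varepsilon^2$ to be a large constant times $\varphi(t)$ makes the count less than $t$. Bounded $t$ are covered by (2). □

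### 3.2 Lower bounds

We first show that EM can be made to follow any polygon whose distant parts stay far enough apart.

**Definition (Separated polygons).** Consider a finite or infinite polygonal path in the closed unit ball of $\mathbb R^m$, with at least two edges. Let its edges be $E_1,E_2,\dots$, with lengths $\delta_i>0$. The path is *$B$-separated* if it satisfies:

- **Regularity**: consecutive edge vectors have a non-negative inner product and a length ratio in $[1/B,B]$;
- **Separation**: $\sum_{l=i}^j\delta_l^r\le B\operatorname{dist}(E_i,E_j)^r$ whenever $j\ge i+2$.

**Lemma 3 (Steering).** *There are $L_0$ and $a>0$, depending only on $m,r$, with the following property. For every $B$-separated polygon, some model in $\mathcal M(d,K,r,L_0)$ has an EM run that begins with consecutive finite groups of iterations, one for each edge. Group $i$ has at least $c\,\delta_i^{2-r}$ iterations, each with step length at least $c\,\delta_i^{r-1}$. Its iterates lie within $\delta_i/c$ of $aE_i$. Here $c>0$ depends only on $m,r,B$.*

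*Proof.* We may assume $d=m$ and $K=m+1$. Extra parameters can be given a common quadratic cost and started at its minimizer. Extra states can be obtained by splitting one state into equal copies. Constants in Steps 2–4 may depend on $B$.

*Step 1: the model.* Let $\xi_1,\dots,\xi_K$ be the vertices of a regular simplex with mean zero and covariance $2I$. Put

$$A(\lambda)=\log\Big(\frac1K\sum_ze^{\langle\xi_z,\lambda\rangle}\Big)=\|\lambda\|^2+O(\|\lambda\|^3).$$

Let $\chi$ be a smooth, compactly supported function equal to one on the ball of radius $2$. Define

$$R_0(\lambda)=\|\lambda\|^2+\chi(\lambda/a)\big(A(\lambda)-\|\lambda\|^2\big),$$

with $a$ small enough that $\|\nabla^2R_0-2I\|\le1/4$. Our model is

$$c_z(\lambda)=R_0(\lambda)+u(\lambda)-\langle\xi_z,\lambda\rangle,$$

where the derivatives of $u$ of orders $0,\dots,r-1$ will be $\frac14$-Lipschitz. If $\|\lambda^0\|\le a$, this model belongs to $\mathcal M(m,m+1,r,L_0)$ for some $L_0=L_0(m,r)$.

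Up to a common constant, $c_z$ equals $\frac12\|\lambda-\xi_z\|^2$ plus the $\frac12$-strongly-convex regularizer $R_0+u-\frac12\|\lambda\|^2$. So we are fitting the Gaussian mixture $\frac1K\sum_z\mathcal N(\lambda-\xi_z,I)$ to the observation $X=0$.

The posterior mean of $\xi_z$ at a parameter $\mu$ is $\nabla A(\mu)$. For $\|\lambda\|\le a$, EM therefore maps $\mu$ to $\lambda$ exactly when

$$\nabla u(\lambda)=\nabla A(\mu)-\nabla A(\lambda). \tag{5}$$

*Step 2: round the corners.* Parametrize the polygon by $p:[0,n]\to\mathbb R^m$, with $n\le\infty$, so that $[i-1,i]$ is mapped affinely onto $E_i$. Take a non-negative mollifier supported in $[-\beta,\beta]$, where $\beta\le1/8$ is a small constant. On $[1/8,n-1/8]$, let $\gamma(\tau)$ and $\delta(\tau)$ be the mollifications of $ap(\tau)$ and $\delta_{\lceil\tau\rceil}$. Then $\|\gamma\|\le a$ and $\delta(\tau)\asymp\delta_{\lceil\tau\rceil}$. The derivatives of $\gamma$ and $\delta$ of each fixed positive order are $\lesssim\delta(\tau)$. Moreover,

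$$\|\gamma(\tau)-\gamma(\tau')\|\gtrsim\delta(\tau)\min\{1,|\tau-\tau'|\}, \tag{6}$$

$$\|\gamma(\tau)-\gamma(\tau')\|^r\gtrsim\int_\tau^{\tau'}\delta^r\qquad\text{if }\tau'-\tau\ge1/2. \tag{7}$$

To check these, first suppose $|\tau-\tau'|\le1/2$. Between the two parameters, $\gamma'/a$ is a convex combination of two fixed consecutive edge vectors. Regularity then gives (6).

Now suppose $\tau'-\tau\ge1/2$. Then

$$\|p(\tau)-p(\tau')\|^r\gtrsim\sum_{l=\lceil\tau\rceil}^{\lceil\tau'\rceil}\delta_l^r,$$

by regularity for equal or consecutive edges, and by separation otherwise. Mollification moves $p(\tau)$ by at most $\beta B\delta_{\lceil\tau\rceil}$. For small $\beta$ it therefore preserves half of this distance, which proves (6) and (7).

*Step 3: construct $u$.* Let $\theta(\tau)=\kappa\,\delta(\tau)^{r-2}$, where $\kappa\in(0,1]$ is small enough that $\theta\le1/8$. The constants in this step do not depend on $\kappa$. On $[1/4,n-1/4]$, define

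$$v(\tau)=\nabla A\big(\gamma(\tau-\theta(\tau))\big)-\nabla A(\gamma(\tau)),\qquad y(\tau)=\int_{1/2}^\tau\langle v,\gamma'\rangle.$$

We can write

$$v(\tau)=-\theta(\tau)\int_0^1\big[\nabla^2A(\gamma)\gamma'\big](\tau-\zeta\theta(\tau))\,d\zeta.$$

So $v$ and its derivatives of each fixed order are $\lesssim\kappa\delta^{r-1}$, and the derivatives of $y$ are $\lesssim\kappa\delta^r$.

Fix $\tau\in[1/2,n-1/2]$. For a small constant $c_1$, consider the ball of radius $c_1\delta(\tau)$ about $\gamma(\tau)$. By (6), any nearest curve point to a point $x$ of this ball has parameter within $O(c_1)$ of $\tau$. Rescale space by $1/\delta(\tau)$ and apply the implicit function theorem to $\langle x-\gamma(S),\gamma'(S)\rangle=0$. This shows that the nearest parameter $S(x)$ is unique and smooth, with $\|\nabla^jS\|\lesssim\delta(\tau)^{-j}$ for $1\le j\le r$.

On the union of these balls, define

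$$u_0(x)=y(S(x))+\big\langle v(S(x)),\,x-\gamma(S(x))\big\rangle.$$

Then $u_0(\gamma(\tau))=y(\tau)$ and $\nabla u_0(\gamma(\tau))=v(\tau)$. On the ball about $\gamma(\tau)$,

$$\|\nabla^ju_0\|\lesssim\kappa\,\delta(\tau)^{r-j},\qquad1\le j\le r. \tag{8}$$

We verify the hypotheses of (W) for the Taylor polynomials of $u_0$ along the curve. Let $D=\|\gamma(\tau)-\gamma(\tau')\|$.

- If $D<c_1\delta(\tau)$, then Taylor's theorem and (8) bound the remainder of order $j$ by $C\kappa D^{r-j}$.
- Otherwise $\delta(\tau),\delta(\tau')\lesssim D$, by regularity and (6). Also $|y(\tau)-y(\tau')|\lesssim\kappa\,|\int_\tau^{\tau'}\delta^r|\lesssim\kappa D^r$, using (7) when $|\tau-\tau'|\ge1/2$. By (8), every other term in the remainder of order $j$ is $\lesssim\kappa D^{r-j}$.

The Taylor coefficients are themselves $\lesssim\kappa$, since $y(1/2)=0$ and the curve is bounded. So (W) gives a function $u$ with $\nabla u(\gamma(\tau))=v(\tau)$ on $[1/2,n-1/2]$. We now fix $\kappa$ small enough that $u$ meets the requirement of Step 1.

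*Step 4: the run.* By (5), EM maps $\gamma(\tau-\theta(\tau))$ to $\gamma(\tau)$. Set $\tau_0=1/2$. While $\tau_{k-1}\le n-5/8$, the intermediate value theorem gives $\tau_k\in(\tau_{k-1},\tau_{k-1}+1/8]$ with $\tau_k-\theta(\tau_k)=\tau_{k-1}$. The points $\lambda^k=\gamma(\tau_k)$ are then exact EM iterates.

Let group $i$ consist of the $k\ge1$ with $\tau_k\in(i-1,i]$. In this group $\tau_k-\tau_{k-1}\asymp\delta_i^{r-2}$, so it has $\asymp\delta_i^{2-r}$ members. By (6), each has $s_k\gtrsim\delta_i^{r-1}$. Finally, $\gamma(\tau_k)$ is within $a\beta B\delta_i$ of $aE_i$. □

We now need long separated polygons in a small space. A *lattice path* is a sequence in $\mathbb Z^m$ whose consecutive points are at distance one. We write $e_1,\dots,e_m$ for the coordinate vectors.

**Lemma 4 (Packing).** *For each $n\ge1$, there is a lattice path $(p_i)$ with at least $2^n$ edges such that $|i-j|\lesssim\|p_i-p_j\|_\infty^r$ for all $i,j$. Its diameter is $\lesssim W_n$, where*

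$$W_n=2^{n/m}\ \text{ if }m<r,\qquad W_n=n2^{n/m}\ \text{ if }m=r,\qquad W_n=2^{n/r}\ \text{ if }m>r.$$

*Proof.* For $m=1$, take a straight path. Let $m\ge2$. At each stage we keep a box and a doubly infinite lattice path. The path arrives along a ray in direction $e_1$, spends $\ell_n$ edges in the box, and leaves along a ray in direction $e_1$. At stage $0$, the box is $[0,1]^m$ and the path is the first coordinate axis.

At stage $n$, translate the previous box to $\prod_j[0,D_j]$. Let $G=\lceil2^{n/r}\rceil$, and let $l\in\{1,\dots,m\}$ be congruent to $n$ modulo $m$. Make a second copy of the box and path by reflecting in $x_1=D_1/2$, reversing the direction of travel, and translating by $(D_l+2G)e_l$. Keep the entry ray of the first copy and the exit ray of the second, and connect the copies as follows.

If $l=1$, the first exit and the second entry lie on a common line, and we join them along it. If $l\ne1$, we start at the first exit and use five segments:

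1. along $e_1$ to $x_1=D_1+G$;
2. along $e_l$ to $x_l=D_l+G$;
3. along $-e_1$ to $x_1=-G$;
4. along $e_l$ to the entry ray of the second copy;
5. along $e_1$ to the second box.

The new box is the smallest one containing both boxes and the connector.

Each side length doubles once every $m$ stages, and also grows by at most $2G$ at each stage. So the sides at stage $n$ are

$$\lesssim2^{n/m}\sum_{j=0}^n2^{j(1/r-1/m)}\lesssim W_n.$$

Also $2\ell_{n-1}\le\ell_n\le2\ell_{n-1}+CW_n$. Since $W_n\le n2^{n/2}$, we get $2^n\le\ell_n\le C_12^n$ for a constant $C_1\ge1$.

We prove by induction that $|i-j|\le(2^rC_1+1)D^r$ on the whole infinite path, where $D=\|p_i-p_j\|_\infty$. This is clear at stage $0$. At stage $n$ there are three cases, with all distances in the maximum norm.

- Suppose $D\ge G/2$. At most $D$ edges between the two vertices lie outside the new box. Thus $|i-j|\le\ell_n+D\le C_1(2D)^r+D$, which suffices because $D$ is an integer.
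- Suppose $D<G/2$ and one vertex is within $G/2$ of one of the two smaller boxes. Both vertices are then at distance less than $G$ from that box. In this neighbourhood, the new path is a contiguous piece of that copy's infinite path, so the induction hypothesis applies.
- Otherwise $D<G/2$, and both vertices lie on the rays or the connector, farther than $G/2$ from both boxes. By the coordinates listed above, they lie on a single straight piece or on two consecutive perpendicular segments. Hence $|i-j|\le2D$.

The part of the path inside the box has the required properties. □

**Theorem 2 (Lower bound).** *Let $L\ge L_0(m,r)$. For every $t\ge2$, some model in $\mathcal M(d,K,r,L)$ satisfies*

$$\min_{k\le t}s_k^2\gtrsim\varphi(t).$$

*Proof.* The path in Lemma 4 is self-avoiding, so it is regular. The distance between two lattice edges is attained at vertices, so it also satisfies the separation condition with some $B=B(m,r)$. Both conditions are scale-invariant. We can therefore place the path in the unit ball with edge length $\delta\asymp1/W_n$.

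By Lemma 3, the first $t_n\asymp2^n\delta^{2-r}$ steps of some model all have squared length

$$\gtrsim\delta^{2r-2}\asymp\frac{2^n\delta^r}{t_n}.$$

- If $m<r$, then $t_n\asymp\delta^{-(r+m-2)}$, so $\delta^{2r-2}\asymp\varphi(t_n)$.
- If $m=r$, then $2^n\delta^r\asymp n^{-m}$, and $n\asymp\log t_n$ for large $n$.
- If $m>r$, then $2^n\delta^r\asymp1$.

This proves the bound at $t=t_n$ for all large $n$. Since $t_n\to\infty$ and $t_{n+1}\asymp t_n$, it follows for all $t\ge2$. □

Theorems 1 and 2 match in every case. In particular, the logarithmic factor in Lemma 2 cannot be improved.

The model in Theorem 2 depends on $t$. Our last theorem shows that, when $m>r$, the square-summability in (2) is also the only restriction on how slow a single model can be.

**Theorem 3 (A single model).** *Let $L\ge L_0(m,r)$.*

*(a) Suppose $m>r$. For every positive non-increasing sequence $(a_t)$ with $\sum_ta_t^2<\infty$, some model in $\mathcal M(d,K,r,L)$ satisfies $\min_{k\le t}s_k\ge a_t$ for all large $t$.*

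*(b) Suppose $m\ge2$. Some model in $\mathcal M(d,K,r,L)$ has iterates that do not converge.*

*Proof of (a).* We use a Koch-type curve whose resolution increases along its length.

*The generator.* For a large integer $b=b(m,r)$, we build a self-avoiding lattice path from $0$ to $be_1$ with exactly $b^r$ edges. Start with the straight path. For even $j$ with $[j,j+1]\subset[b/3,2b/3]$, we may replace the edge from $je_1$ to $(j+1)e_1$ by a detour. The detour follows a self-avoiding path in the slice $x_1=j$, staying within $b/10$ of the axis. It then steps along $e_1$ and retraces that path in the next slice.

There are $\gtrsim b$ available edges. By using an initial part of a snake path through the slice, each detour can add any even number of edges up to order $b^{m-1}$. Since $m>r$ and $b^r-b$ is even, we can reach exactly $b^r$ edges.

Define the *spindle* of a segment $[x,x']$ to be

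$$\Big\{x+\zeta(x'-x)+w:\ 0\le\zeta\le1,\ \ w\perp x'-x,\ \ \|w\|\le\tfrac12\min\{\zeta,1-\zeta\}\|x'-x\|\Big\}.$$

It lies within $\|x'-x\|/4$ of the segment. The spindles of distinct edges of a self-avoiding lattice path meet only at a shared vertex. For large $b$, the spindles of the generator's edges lie in the spindle of $[0,be_1]$.

Starting from $[0,e_1]$, repeatedly replace each edge by a scaled copy of the generator, placed by a lattice isometry. Level $n$ has edges of length $b^{-n}$, and it is self-avoiding because the spindles are nested. Its edges correspond, in order, to the $b^r$-adic subintervals of $[0,1]$ of length $b^{-nr}$.

*Varying the resolution.* Let $\delta_i=b^{-n_i}$, where $n_i\le n_{i+1}\le n_i+1$ and $\sum_i\delta_i^r\le1$. Consecutive intervals of lengths $\delta_i^r$, starting at $0$, are $b^r$-adic. So they select edges $E_i$ of level $n_i$ that form a polygon. The polygon is regular, because the first child of an edge has the same direction as that edge.

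To check separation, take $j\ge i+2$. Let $n\le n_i$ be the largest level at which the ancestors of $E_i$ and $E_j$ are equal or consecutive, counting an edge as its own ancestor. Then $\sum_{l=i}^j\delta_l^r\le2b^{-nr}$.

- If $n<n_i$, the ancestors at level $n+1$ are at least $b^{-n-1}$ apart. Their spindles are at least $b^{-n-1}/2$ apart.
- If $n=n_i$, then $E_j$ descends from the level-$n$ edge after $E_i$, whose first child is $E_{i+1}$. So $E_j$ lies in the spindle of a later child. That child is disjoint from $E_i$, and both lie on the grid of mesh $b^{-n-1}$. Again $\operatorname{dist}(E_i,E_j)\ge b^{-n-1}/2$.

The polygon is therefore $2(2b)^r$-separated. Let $c$ be the corresponding constant of Lemma 3, which does not depend on $(n_i)$.

*Choosing the levels.* Put

$$k_n=\#\{k:a_k>c\,b^{-(n+1)(r-1)}\},\qquad N_n=1+\big\lceil k_nb^{-n(r-2)}/c\big\rceil.$$

Exchanging the order of summation gives $\sum_nk_nb^{-2n(r-1)}\lesssim\sum_ka_k^2<\infty$. Hence $\sum_{n\ge n_0}N_nb^{-nr}\le1$ for some $n_0$. Use $N_n$ edges of level $n$ for each $n\ge n_0$, and apply Lemma 3.

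The edges of level $n$ take at least $k_n$ iterations. So an iteration $k$ on an edge of level $n+1$ has $k>k_n$, and

$$s_k\ge c\,b^{-(n+1)(r-1)}\ge a_k.$$

The finitely many steps on level $n_0$ are positive, and $a_t$ decreases to zero. This proves (a).

*Proof of (b).* We use a square version of the classical spiral for gradient flows [19]. Let $\nu_n$ cycle through $e_1,e_2,-e_1,-e_2$. In the plane of $e_1,e_2$, consider the lines $\langle x,\nu_n\rangle=(1+2^{-n})/4$ for $n\ge0$. Side $n\ge1$ of the spiral runs along line $n$, from line $n-1$ to line $n+1$. Cut it into $4^n$ equal edges. The resulting polygon is regular.

If $E_i$ and $E_j$, with $j\ge i+2$, lie on the same side or on consecutive sides, then $\operatorname{dist}(E_i,E_j)\gtrsim\sum_{l=i}^j\delta_l$. This implies separation. Otherwise let $E_i$ lie on side $n$. Then $\operatorname{dist}(E_i,E_j)\ge2^{-n-3}$, while

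$$\sum_{l\ge i}\delta_l^r\lesssim4^{-n(r-1)}\le2^{-nr}.$$

So Lemma 3 applies, and the iterates accumulate on the whole boundary of a square. □

## 4 Discussion

Kumar and Schmidt also state an $O(1/t)$ bound on the smallest squared gradient norm. By (1), the gradient norm and the step length differ by a factor of at most $L$ on our class. Its worst-case rate is therefore also $\Theta(\varphi(t))$ for $L\ge L_0$. With Lipschitz gradients, neither bound in [1] can be improved in order, even for a four-component Gaussian location mixture in $\mathbb R^3$ with a strongly-convex regularizer.

Lemma 2 is not specific to EM. Gradient descent with step size $1/L$ on a function with an $L$-Lipschitz gradient has the two properties in Lemma 1, with $F$ a rescaling of $f$, provided its iterates stay in a bounded region. In the plane, the proof of Theorem 1 then bounds its smallest squared gradient norm by $O(1/(t\log^2t))$, with a constant depending on $L$ and the region.

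Our results have some limits. The number $K$ counts joint configurations of all latent variables, so for a mixture fitted to many observations one usually has $m=d$. The upper bounds need smoothness and an unconstrained M-step, and we have not tracked how their constants grow with $m$, $r$ and $L$. The lower bounds use a designed regularizer, so they do not rule out faster rates for conjugate priors. It would be useful to know whether the threshold $m=r$ persists when the M-step is restricted to a convex set.
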